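# BOUNDS ON MEASURES SATISFYING MOMENT CONDITIONS: CONVERGENCE WITHOUT COMPACTNESS OR INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

For an arbitrary semialgebraic set $S\subset\mathbb R^n$ and any finite, consistent list of moment conditions, we show that an explicit sequence of semidefinite programs converges to the tight upper (or lower) bound on $\mu(S)$, even when there is a duality gap. The program of order $r$ works in a ball of squared radius $A(r)$. For $n\ge2$, convergence holds for all data if and only if $A(r)\to\infty$ and $A(r)=r^{o(1)}$. Also for $n\geq 2$, no sequence of semidefinite programs that are affine in the moments and always return upper bounds has this convergence property.

*AMS subject classifications.* 60E15, 44A60, 90C22, 14P10.

*Key words and phrases.* Tchebycheff bounds, moment problem, semidefinite programming, duality gap.

## 1. Introduction

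Let $\Phi$ be the set of probability measures on $\mathbb R^n$ with finitely many prescribed moments $\int x^\alpha d\mu=\gamma_\alpha$, $\alpha\in\Gamma$, and let $S$ be a semialgebraic set. We study the approximation of the Tchebycheff-type bound $\rho=\sup_{\mu\in\Phi}\mu(S)$ by positive semidefinite (psd) programs.

The duality theory of this problem goes back to Isii [11]. Exact psd formulations in one variable, or with moments of order two, are given by Bertsimas and Popescu [3] and by Vandenberghe, Boyd and Comanor [20]. For general $n$ and $\Gamma$, Lasserre [12] introduced psd programs of order $r$ in which the measure is confined to a ball $\{\|x\|^2\le A(r)\}$, with $A(r)\to\infty$. His Theorem 3.9 asserts that their values converge to $\rho$ when $S$ is compact with nonempty interior, its description satisfies Putinar's condition, and $\gamma$ is interior to the moment space. His Theorem 4.1 treats lower bounds for ellipsoids under the same condition on $\gamma$. In the proof, the degree of the certificate is chosen after the ball, so the argument covers sequences $A(r)$ that grow slowly enough in terms of the data.

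For measures on a fixed compact set with a ball constraint, convergence is now known without an interior point condition (Tacchi [18]), and there is an extensive theory of rates [5, 8, 14, 16]. For unbounded supports, the closest work is that of Huang, Nie and Yuan [9, 10], who homogenize the problem. As they point out, this replaces the moment cone by a closed cone, in which mass may sit at infinity. On the boundary of the moment space this can change the value of the problem. To our knowledge, no sequence of psd programs chosen independently of $\gamma$ was known to converge to $\rho$ for every moment vector.

In this paper we remove the assumptions on $S$ and $\gamma$, and we determine which radii are then admissible.

1. Let $S$ and the support be arbitrary semialgebraic sets, possibly unbounded or not closed, and let $\Phi\neq\emptyset$. A version of Lasserre's programs converges to $\rho$ whenever $A(r)\to\infty$ and $A(r)=r^{o(1)}$. If $A(r)$ is a small power of $r$, determined by $n$, $|\Gamma|$ and the degrees, the rate is polynomial (Theorem 3.1). The same holds for lower bounds (Theorem 4.1).

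2. For $n\ge2$, this growth condition is also necessary for convergence on all data, already when $S$ is a ball and the supremum is attained (Theorem 3.4). Remark 3.10 of [12] proposes attainment as a substitute for the interior point condition. This is therefore correct for subpolynomial radii, but not for the choice $A(r)=r$ suggested in that paper.

3. The values of these programs need not be upper bounds at every order, and for $n\ge2$ this is unavoidable. For a suitable ball $S$ and moments up to order 14, every sequence of psd programs that are affine in $\gamma$ and always return upper bounds stays away from $\rho$ at some moment vector (Theorem 3.6). This applies in particular to homogenized relaxations.

For fixed data, a diagonal argument gives some admissible sequence $A(r)$. The point of the first result is that the sequence can be chosen in advance. Its proof combines quantifier elimination with the lifting technique of Heijmans-Kuryatnikova, Vera and Zuluaga [8] and a degree bound of Baldi and Slot [1].

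The two negative results come from one family of moment vectors, built on a moving cusp. Several earlier ideas enter here. The support is located in successive steps, as for the core variety of Blekherman and Fialkow [4]. Singular points are a known obstruction to sums of squares (see Gouveia and Netzer [7]), and derivative inequalities were used for degree lower bounds by Stengle [17]. The passage to arbitrary psd programs uses the generic smoothness argument of Scheiderer [13], in the form given by Fawzi [6].

The proofs of the main theorems are collected in Section 5.

## 2. Notation and definitions

Let $S\subset K\subset\mathbb R^n$ be semialgebraic, let $\Gamma\subset\mathbb N^n$ be finite with $0\in\Gamma$, and let $\gamma\in\mathbb R^\Gamma$ with $\gamma_0=1$. Put $v(x)=(x^\alpha)_{\alpha\in\Gamma}$, and identify $p\in\mathbb R^\Gamma$ with the polynomial $p(x)=\langle p,v(x)\rangle$. Let $\Phi=\Phi(\gamma)$ be the set of probability measures on $K$ with $\int v\,d\mu=\gamma$. We call $\gamma$ a *moment vector* if $\Phi(\gamma)\ne\emptyset$. The problem and its dual are

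$$\mathbb P\to\ \rho=\rho(\gamma):=\sup_{\mu\in\Phi}\mu(S),\qquad \mathbb D\to\ \inf\{\langle p,\gamma\rangle : p\ge\mathbb 1_S\text{ on }K\},$$

with $\sup\emptyset=-\infty$.

Fix decompositions $S=\bigcup_{i\in I_1}\Omega_i$ and $K=\bigcup_{i\in I_0}\Omega_i$, where $I_0,I_1$ are disjoint finite index sets and

$$\Omega_i=\{x: g(x)\ge0\ (g\in G_i),\ \ g(x)>0\ (g\in G_i^+)\}.$$

Here $G_i$ and $G_i^+$ are finite, possibly empty, lists of nonconstant polynomials. The sets $\Omega_i$ may overlap. Put $I=I_0\cup I_1$, with $\chi_i=1$ for $i\in I_1$ and $\chi_i=0$ for $i\in I_0$. By the *data* we mean these lists together with $\Gamma$ and $\gamma$. The integer $D\ge2$ bounds the degrees of the polynomials $g$ and of the monomials in $v$.

*Truncations.* For $A\ge1$ let

$$G_i(A):=\{A-\|x\|^2\}\cup G_i\cup\{g-1/A: g\in G_i^+\}.$$

The sets $\Omega_i(A):=\{x:g(x)\ge0,\ g\in G_i(A)\}$ are compact and increase to $\Omega_i$ as $A\to\infty$. Let $\Sigma_{i,r}(A)$ be the cone of sums of terms $q^2$ and $gq^2$, with $g\in G_i(A)$, each term having degree at most $2r$.

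*Moment and localizing matrices.* Write $\mathbb R[x]_d$ for the polynomials of degree at most $d$. For $y=(y_\alpha)_{|\alpha|\le2r}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$. The matrices $M_r(y)$ and $M_{r-d_g}(gy)$, where $d_g=\lceil\deg g/2\rceil$, represent the forms $L_y(q^2)$ on $\mathbb R[x]_r$ and $L_y(gq^2)$ on $\mathbb R[x]_{r-d_g}$.

We use the following known results.

**PROPOSITION 2.1.**

(a) (Richter; see [15], Theorem 1.24.) *If $l$ functions are integrable for a positive measure on $K$, then some positive measure with at most $l$ atoms in $K$ gives them the same integrals.*

(b) ([1], Theorems 3 and 11.) *For $l\ge2$ and $d\ge1$ there is a constant $C(l,d)$ with the following property. Every polynomial $F(z)$ of degree at most $d$ that is positive on $[-1,1]^l$ is a sum of terms $q^2$ and $(1-z_j^2)q^2$ of degree at most $C(l,d)\max F/\min F$. The extrema are taken over the cube.*

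(c) ([2], Theorem 14.16.) *There is an absolute constant $c_1$ with the following property. Let $\mathcal E\subset\mathbb R^2$ be defined by $k_1\ge1$ existential quantifiers, then $k_2\ge1$ universal quantifiers, then a Boolean combination of sign conditions on real polynomials of degree at most $\Delta\ge2$. Then $\mathcal E$ is a Boolean combination of sign conditions on polynomials of degree at most $\Delta^{c_1k_1k_2}$.*

The bound in (c) depends neither on the number of polynomials nor on their coefficients.

## 3. Upper bounds on $\mu(S)$

For $r\ge D$ and $A\ge1$, consider the psd program

$$
\mathbb Q_r(A)\to\begin{cases}\ \sup\ \sum_{i\in I}\chi_i\,y^i_0,\\[2pt] \ M_r(y^i)\succeq0, & i\in I,\\[2pt] \ M_{r-d_g}(gy^i)\succeq0, & i\in I,\ g\in G_i(A),\\[2pt] \ \sum_{i\in I}y^i_\alpha=\gamma_\alpha, & \alpha\in\Gamma.\end{cases}\tag{3.1}
$$

The matrix constraints say that $L_{y^i}\ge0$ on $\Sigma_{i,r}(A)$. They hold when $y^i$ is the vector of moments of a measure on $\Omega_i(A)$. Increasing $A$ adds nonnegative constants to the polynomials in $G_i(A)$, so $\sup\mathbb Q_r(A)$ is nondecreasing in $A$.

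**THEOREM 3.1.** *There is an absolute constant $c$ such that the following holds with $N:=D^{cn|\Gamma|}$. For all data there is a number $A_0$ such that, whenever $A\ge A_0$ and $r\ge A^N$:*

(a) *If $\Phi\ne\emptyset$, then*

$$\rho-A^{-1/N}\ \le\ \sup\mathbb Q_r(A)\ \le\ \rho+r^{-1/N}.\tag{3.2}$$

*If $\mathbb P$ is solvable, then also $\sup\mathbb Q_r(A)\ge\rho$.*

(b) *If $\Phi=\emptyset$, then $\mathbb Q_r(A)$ is infeasible.*

Thus $A(r)=r^{1/N}$ gives an error of at most $r^{-1/N^2}$ for large $r$, at every moment vector. The choice $A(r)=1+\log r$ gives convergence in every dimension and degree. The threshold $A_0$ depends on the data, and we do not estimate it.

Suppose now that $K=\mathbb R^n$ and $S=\{g_1\ge0,\dots,g_l\ge0\}$, each taken as a single piece, with $I_0=\{0\}$ and $I_1=\{1\}$. Dropping the ball constraint on $y^1$ gives exactly the program (3.13) of [12], which we denote by $\mathbb Q^L_r(A)$.

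**COROLLARY 3.2.** *In this situation, assume that $R-\|x\|^2$ is a sum of terms $q^2$ and $g_jq^2$ for some $R$ (as it is under Assumption 3.8 of* [12]*). Then Theorem 3.1 holds for $\mathbb Q_r^L(A)$, with $N+1$ in place of $N$.*

PROOF. Let those terms have degree at most $2r_0$, and let $A\ge R$. A feasible solution of $\mathbb Q^L_r(A)$ satisfies $L_{y^1}((A-\|x\|^2)q^2)\ge0$ whenever $\deg q\le r-r_0-1$. Hence

$$\sup\mathbb Q_r(A)\le\sup\mathbb Q^L_r(A)\le\sup\mathbb Q_{r-r_0}(A).$$

For large $A$ and $r\ge A^{N+1}$, we have $r-r_0\ge A^N$ and $(r-r_0)^{-1/N}\le r^{-1/(N+1)}$. Now apply Theorem 3.1. $\square$

**EXAMPLE 1.** The exponent $N$ in (3.2) must grow exponentially with $n$. Let $n\ge2$ and $K=\{x_1\ge0\}$, prescribe only the mean $\int x_1d\mu=1/2$, and let

$$S=\{x_1\ge1,\quad (x_1-1)x_2\ge1,\quad x_{j+1}\ge x_j^D\ \ (2\le j<n)\}.$$

Markov's inequality and two-point measures give $\rho=1/2$. On $S\cap\{\|x\|^2\le A\}$ we have $x_1\ge1+\varepsilon$, where $\varepsilon=A^{-1/(2D^{n-2})}$. So the polynomial $x_1/(1+\varepsilon)$ is at least $\chi_i$ on $\Omega_i(A)$ for both pieces. Putinar's theorem then gives

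$$\lim_{r\to\infty}\sup\mathbb Q_r(A)\le\frac1{2(1+\varepsilon)}\le\rho-\frac\varepsilon4 .$$

Therefore (3.2) forces $N\ge2D^{n-2}$.

**REMARK 3.3.** For regular data the same programs inherit faster known rates. In the setting of Corollary 3.2, let $S\neq\emptyset$ and suppose that $\mathbb D$ has a solution $p$ of value $\rho$. By Theorem 2.2 of the announcement [5], $p-1+C(\log r)^4/r^2\in\Sigma_{1,r}(A)$ for large $r$. By the bound for the unit ball in [16], Theorem 3, applied to $p(\sqrt A\,x)$, we have $p+CA^{D/2}/r^2\in\Sigma_{0,r}(A)$. If $A(r)=r^{o(1)}$, it follows that $\sup\mathbb Q_r(A(r))\le\rho+r^{-2+o(1)}$. This remark is not used below.

### 3.1. The choice of the radius

The next theorem characterizes the sequences that work for all data.

**THEOREM 3.4.** *Let $n\ge2$, and let $A(r)\ge1$ be a sequence of real numbers. The following are equivalent.*

(i) *$A(r)\to\infty$ and $\log A(r)/\log r\to0$.*

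(ii) *$\sup\mathbb Q_r(A(r))\to\rho$ for all data in $\mathbb R^n$ with $\Phi\ne\emptyset$.*

(iii) *$\sup\mathbb Q_r(A(r))\to\rho$ whenever $K=\mathbb R^n$, $S$ is a closed ball given by its quadratic inequality, $\Gamma=\{|\alpha|\le d\}$ for some $d$, and $\mathbb P$ is solvable.*

*The equivalence remains true with $\mathbb Q^L_r$ in place of $\mathbb Q_r$ in* (iii).

When (i) fails, the order $d$ of our counterexample depends on the sequence, as Theorem 3.1 says it must. For $A(r)=r$ one can take $d=94$.

**REMARK 3.5.** Some restriction on the growth of $A(r)$ is needed even for interior $\gamma$, although none is stated in Theorem 3.9 of [12]. Take $K=\mathbb R^2$ and all moments up to order 6. Since some nonnegative sextic is not a sum of squares, there is a vector $\gamma^0$ outside the closure of the moment space with $\gamma^0_0=1$ and $M_3(\gamma^0)\succ0$. Let $\gamma^1$ be the moment vector of the standard Gaussian measure $\nu$, and put $\gamma^t=(1-t)\gamma^0+t\gamma^1$.

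This segment enters the closure at some $t_0\in(0,1)$, and $\langle q,\gamma^{t_0}\rangle=0$ for some nonzero $q\ge0$ of degree at most 6. After scaling $q$, choose a disc $S$ on which $q\ge1$. For $t$ slightly above $t_0$, the vector $\gamma^t$ is interior and $\rho(\gamma^t)\le\langle q,\gamma^t\rangle<t_0\nu(S)$.

A positive definite moment matrix has a positive definite extension to the next order: take the new odd moments to be zero and the new even moments to be a large multiple of those of $\nu$. Extend $\gamma^0$ in this way to order $2r$. Let $y^1$ be the moments of $t\nu|_S$, and let $y^0$ be those of $t\nu|_{S^c}$ plus $(1-t)$ times the extension. Since $M_r(y^0)\succ0$, this pair is feasible for $\mathbb Q_r^L(A)$ once $A$ is large in terms of $r$. Its value is at least $t_0\nu(S)$, so convergence fails if $A(r)$ grows fast enough. We do not determine the critical growth for interior data.

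### 3.2. Guaranteed upper bounds

By (3.2), $\sup\mathbb Q_r(A)+A^{-1/N}$ is an upper bound on $\rho$ beyond a threshold that depends on $\gamma$. One would prefer programs that return upper bounds for every $\gamma$.

Fix $S$, $K$ and $\Gamma$. A *psd bound* is a function

$$\hat\rho(\gamma)=\sup\{\tau:\ \mathcal M(\gamma,\tau,u)\succeq0\ \text{ for some }u\in\mathbb R^l\}\tag{3.3}$$

such that $\hat\rho(\gamma)\ge\rho(\gamma)$ for all $\gamma$. Here $\mathcal M$ is a symmetric matrix of any size whose entries are affine in $(\gamma,\tau,u)$, and $l$ is arbitrary. Every psd relaxation of $\mathbb P$ that is valid for all $\gamma$ and has $\gamma$ as a right-hand side is of this form. Examples are the relaxations (3.2) of [12] and those obtained by homogenization.

**THEOREM 3.6.** *Let $n\ge2$, $K=\mathbb R^n$ and $\Gamma=\{|\alpha|\le14\}$. There are a closed ball $S$ and a number $\delta>0$ such that, for every sequence $\{\hat\rho_r\}$ of psd bounds:*

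(a) *There is a moment vector $\gamma$ with $\rho(\gamma)=0$ and $\hat\rho_r(\gamma)\ge\delta$ for all $r$.*

(b) *There is a vector $\gamma$ with $\Phi(\gamma)=\emptyset$ and $\hat\rho_r(\gamma)\ge\delta$ for all $r$.*

By (b), the set of moment vectors of order 14 in two or more variables is not a countable intersection of projections of spectrahedra. Indeed, each such projection containing that set defines a psd bound on adding the constraint $\tau\le1$. The closure of the set, by contrast, is a countable intersection of half-spaces.

### 3.3. The real line case

A duality gap does not by itself prevent psd bounds from being tight, because projections of spectrahedra need not be closed. For instance, with $K=\mathbb R$, $S=(0,\infty)$ and $(\gamma_0,\gamma_1,\gamma_2)=(1,0,0)$, we have $\rho=0$ and $\inf\mathbb D=1$. Nevertheless the following variant of the univariate results of [3, 12] holds, so the condition $n\ge2$ in Theorem 3.6 is sharp.

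**PROPOSITION 3.7.** *If $n=1$, then $\rho$ is itself a psd bound, for all semialgebraic $S\subset K$ and all $\Gamma$.*

PROOF. A point, a closed half-line and a bounded half-open interval are images of $\mathbb R$ under maps $t\mapsto a$, $a\pm t^2$ and $a+b/(1+t^2)$, respectively. So $S$ and $K$ are finite unions of sets $\Omega_i=\phi_i(\mathbb R)$, where $\phi_i=f_i/(1+t^2)$ and $\deg f_i\le4$. Maximize $\sum_i\chi_iL_{y^i}((1+t^2)^D)$ subject to

$$M_{2D+1}(y^i)\succeq0,\qquad \sum_iL_{y^i}\big(f_i^j(1+t^2)^{D-j}\big)=\gamma_j\quad(j\in\Gamma).$$

In one variable, $M_{2D+1}(y^i)\succeq0$ implies that $y^i_0,\dots,y^i_{4D}$ are the moments of a measure $\nu_i$ on $\mathbb R$ ([15], Chapter 9). The images of the measures $(1+t^2)^D\nu_i$ under $\phi_i$ add up to some $\mu\in\Phi$, and $\mu(S)$ is at least the objective value. Conversely, each finitely supported $\mu\in\Phi$ arises in this way with objective value $\mu(S)$. By Proposition 2.1(a), the supremum is $\rho(\gamma)$. $\square$

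## 4. Lower bounds on $\mu(S)$

The set $K\setminus S$ is a finite union of pieces defined by the same polynomials as $K$ and $S$, up to sign. Let $\mathbb Q'_r(A)$ be the program (3.1) for $K\setminus S$. For an ellipsoid $S=\{\theta\ge0\}$ and $K=\mathbb R^n$, the complement is truncated to $\{\theta\le-1/A,\ \|x\|^2\le A\}$. This is essentially the device of [12], Section 4.

**THEOREM 4.1.** *Let $S\subset K$ be semialgebraic, let $\Phi\ne\emptyset$, and put $\rho_-=\inf_{\mu\in\Phi}\mu(S)$. With $N$ as in Theorem 3.1, for all sufficiently large $A$ and all $r\ge A^N$,*

$$\rho_--r^{-1/N}\ \le\ 1-\sup\mathbb Q'_r(A)\ \le\ \rho_-+A^{-1/N}.$$

*If the infimum is attained, the right-hand side can be replaced by $\rho_-$.*

PROOF. We have $\rho_-=1-\sup_{\mu\in\Phi}\mu(K\setminus S)$. Passing to the complement does not change $n$, $\Gamma$ or $D$, so Theorem 3.1 applies with the same $N$. $\square$

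Theorems 3.4 and 3.6 carry over to lower bounds in the same way, with the ball replaced by its complement.

## 5. Proofs

We begin with two lemmas for Theorem 3.1.

**LEMMA 5.1.** *Let $\mathcal E$ be as in Proposition 2.1*(c)*, and let $N_1>N_0:=\Delta^{c_1k_1k_2}$. Suppose that for each $s\ge1$ we have $(s,\lambda)\in\mathcal E$ for all sufficiently large $\lambda$. Then $(s,s^{N_1})\in\mathcal E$ for all sufficiently large $s$.*

PROOF. Describe $\mathcal E$ by the signs of finitely many nonzero polynomials of degree at most $N_0$. Write one of them as $\sum_{j\le J}P_j(s)\lambda^j$ with $P_J\ne0$. For large $s$, $|P_J(s)|$ is bounded away from zero and $P_j(s)=O(s^{N_0})$. By Cauchy's bound, all its roots $\lambda$ are $O(s^{N_0})$. Hence, for large $s$, all the signs are constant on $\{s\}\times[s^{N_1},\infty)$. This half-line meets $\mathcal E$, so it is contained in $\mathcal E$. $\square$

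Define the penalty

$$\pi_i(x,A):=\sum_{g\in G_i(A)}\min(g(x),0)^2,$$

which vanishes exactly on $\Omega_i(A)$. The next lemma uses the lifting of [8], keeping track of the dependence on $A$.

**LEMMA 5.2.** *There is a constant $C$, depending only on the data, with the following property. Let $A,\lambda\ge1$, and let $p\in\mathbb R^\Gamma$ satisfy*

$$\max_\alpha|p_\alpha|\le\lambda,\qquad p(x)+\lambda\pi_i(x,A)\ge\chi_i\quad\text{for all }x\in[-A,A]^n,\ i\in I.\tag{5.1}$$

*Then $\sup\mathbb Q_r(A)\le\langle p,\gamma\rangle+1/A$ for all $r\ge C\lambda A^{2D+1}$.*

PROOF. Implied constants below depend only on the data. Fix $i$ and put $\xi=x/A$. For $g\in G_i(A)$ let $\tilde g(\xi)=g(A\xi)/B$, where $B=C_0A^D$. Choose $C_0$, independently of $A$, so that the coefficients of each $\tilde g$ have $\ell^1$-norm at most 1.

We first check that

$$1-\xi_j^2\in\Sigma_{i,1}(A),\qquad \tilde g(1-\tilde g)\in\Sigma_{i,2D}(A).\tag{5.2}$$

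The first inclusion follows from

$$A^2(1-\xi_j^2)=(A-\|x\|^2)+(A^2-A)+\sum_{l\ne j}x_l^2 .$$

For $|\alpha|\le D$, telescoping writes $1-\xi^{2\alpha}$ as a sum of squared monomials times polynomials $1-\xi_j^2$. Therefore

$$1\pm\xi^\alpha=\tfrac12(1\pm\xi^\alpha)^2+\tfrac12(1-\xi^{2\alpha})\in\Sigma_{i,D}(A).$$

The bound on the coefficients now gives $1-\tilde g\in\Sigma_{i,D}(A)$. The identity $\tilde g(1-\tilde g)=\tilde g(1-\tilde g)^2+\tilde g^2(1-\tilde g)$ completes the proof of (5.2).

Introduce a variable $u_g$ for each $g\in G_i(A)$, and set

$$F(\xi,u):=p(A\xi)-\chi_i+\frac1A+\lambda B^2\sum_g\big(u_g-\tilde g(\xi)\big)^2 .$$

This polynomial has degree at most $2D$. For $u_g\ge0$ we have $B^2(u_g-\tilde g)^2\ge\min(g,0)^2$. So on the box $\xi\in[-1,1]^n$, $u_g\in[0,1]$, condition (5.1) gives $F\ge1/A$ and $F=O(\lambda A^{2D})$.

Apply Proposition 2.1(b) after an affine change of the variables $u_g$. It writes $F$ as a sum of terms $q^2$, $(1-\xi_j^2)q^2$ and $u_g(1-u_g)q^2$ of degree $O(\lambda A^{2D+1})$. Substitute $u_g=\tilde g(\xi)$, which multiplies degrees by at most $D$, and use (5.2). For a suitable $C$ we obtain

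$$p-\chi_i+1/A\in\Sigma_{i,r}(A)\qquad\text{for } r\ge C\lambda A^{2D+1}.$$

Every feasible solution of $\mathbb Q_r(A)$ then satisfies

$$\sum_i\chi_iy_0^i\le\sum_iL_{y^i}(p+1/A)=\langle p,\gamma\rangle+1/A.\qquad\square$$

**PROOF OF THEOREM 3.1.** We apply Lemma 5.1 to two sets.

*The primal set.* Suppose that $\Phi\ne\emptyset$. Let $\mathcal E_1$ be the set of $(s,A)\in[1,\infty)^2$ for which there are indices $i_j\in I$, points $x^j\in\Omega_{i_j}(A)$ and weights $b_j\ge0$, for $0\le j\le|\Gamma|$, such that

$$\sum_jb_jv(x^j)=\gamma,\qquad\sum_jb_j\chi_{i_j}\ge\rho-1/s.$$

Apply Proposition 2.1(a) to $v$ and $\mathbb 1_S$. Since $\Omega_i(A)\uparrow\Omega_i$, for each $s$ we have $(s,A)\in\mathcal E_1$ for all large $A$. Grouping the atoms by their indices gives a feasible solution of (3.1), so

$$(s,A)\in\mathcal E_1\ \Longrightarrow\ \sup\mathbb Q_r(A)\ge\rho-1/s\quad\text{for all }r\geq D.\tag{5.3}$$

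If $\mathbb P$ is solvable, the same argument applied to an optimal measure gives $\sup\mathbb Q_r(A)\ge\rho$ for all large $A$ and all $r\ge D$.

The choice of indices is a finite disjunction. Hence $\mathcal E_1$ is defined with $(n+1)(|\Gamma|+1)\le4n|\Gamma|$ existential quantifiers and polynomials of degree at most $D+1$. The number $\rho$ appears as a real coefficient, and we add one dummy universal quantifier.

*The dual set.* Put $\rho'=\rho$ if $\Phi\ne\emptyset$, and $\rho'=-1$ otherwise. Let $\mathcal E_2$ be the set of $(A,\lambda)\in[1,\infty)^2$ for which some $p$ satisfies (5.1) and $\langle p,\gamma\rangle\le\rho'+1/A$. We claim that for fixed $A$ this holds for all large $\lambda$.

Let $t=\rho'+1/A$, and let $\mathcal K$ be the convex hull of the points $(v(x),\chi_i)$ with $i\in I$ and $x\in\Omega_i(A)$. This set is compact. It does not meet the half-line $\{\gamma\}\times[t,\infty)$, since a common point would give $\mu\in\Phi$ with $\mu(S)\ge t$.

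Hence some affine function is positive on $\mathcal K$ and negative on the half-line; if $\mathcal K$ is empty, take the constant $-1$. The coordinate indexed by $0\in\Gamma$ equals 1 on both sets, so we may write this function as $(z,\tau)\mapsto\langle q,z\rangle-\kappa\tau$. Necessarily $\kappa\ge0$. As $\mathcal K$ is compact, we may increase $\kappa$ slightly and assume $\kappa>0$. Then $p=q/\kappa$ satisfies $\langle p,\gamma\rangle<t$, and $p>\chi_i$ on $\Omega_i(A)$. The continuous function $\pi_i(\cdot,A)$ is positive on the compact set $\{x\in[-A,A]^n:p(x)\le\chi_i\}$. So (5.1) holds for all large $\lambda$, as claimed.

The set $\mathcal E_2$ is defined with $|\Gamma|$ existential and $n$ universal quantifiers. After splitting into cases according to the signs of the $g\in G_i(A)$ and multiplying by $A^2$, the polynomials involved have degree at most $2D+3\le D^3$.

*Conclusion.* Lemma 5.1 applies to both sets with $N_1=D^{c_2n|\Gamma|}$, for an absolute integer $c_2$. Take $c=c_2+3$, so that $N\ge N_1+2D+2$.

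If $\Phi\neq\emptyset$, then $(A^{1/N_1},A)\in\mathcal E_1$ for large $A$. With (5.3), this gives the left inequality in (3.2).

For large $s$ we have $(s,s^{N_1})\in\mathcal E_2$. By Lemma 5.2,

$$\sup\mathbb Q_r(s)\le\rho'+2/s\qquad\text{whenever } r\ge Cs^{N-1}.$$

For large $r$, the choice $s=2r^{1/N}$ satisfies this condition. If $r\ge A^N$, then $A\le s$, and monotonicity gives

$$\sup\mathbb Q_r(A)\le\sup\mathbb Q_r(s)\le\rho'+r^{-1/N}.$$

Since $r\geq A_0^N$, all these requirements are met when $A_0$ is large. This proves (a). If $\Phi=\emptyset$, the right-hand side is negative. A feasible solution would have a nonnegative value, which proves (b). $\square$

**A family of moment vectors.** Theorems 3.4 and 3.6 rest on one construction, which we carry out for $K=\mathbb R^2$. Fix an integer $k\ge2$ and put

$$d=4k+6,\qquad e=d-2k,\qquad m=3k+8,\qquad b=\frac1{2m+2},$$

so that $3e=2m+2$. Let $\Gamma=\{|\alpha|\le d\}$, and let

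$$h(x)=x_1^{2k}+x_2^2-1,\qquad X=\{h=0\}\subset[-1,1]^2.$$

Let $\sigma$ be normalized arc length on the smooth compact curve $X$. We identify a measure with the functional it defines on $\mathbb R[x]_d$.

Division by $h$ in the variable $x_2$ shows that the elements of $\mathbb R[x]_d$ vanishing on $X$ form the space $h\,\mathbb R[x]_e$. Let $E$ be the space of functionals on $\mathbb R[x]_d$ that vanish on $h\,\mathbb R[x]_e$. Using the inner product of $L^2(\sigma)$, each $\ell\in E$ can be written as

$$\ell(p)=\int p\,\varphi_\ell\,d\sigma,\tag{5.4}$$

where $\varphi_\ell$ is a polynomial function on $X$ depending linearly on $\ell$. In particular, $\varphi_\ell\to0$ uniformly on $X$ as $\ell\to0$. The positive measures on $X$ define a closed convex cone $\mathcal C\subset E$, and by (5.4), $\sigma$ is interior to it.

Let $w(p)$ be the coefficient of $x_2^d$ in $p$. The leading form of $h$ is $x_1^{2k}$, so $w\in E$. Put

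$$s^*:=\max\{s:\ \sigma+sw\in\mathcal C\}.$$

This number is positive because $\sigma$ is interior. It is finite because $w(1)=0$ and $x_2^d\le1$ on $X$. A supporting hyperplane of $\mathcal C$ in $E$ at $\sigma+s^*w$ gives $q\in\mathbb R[x]_d$ with

$$q\ge0\text{ on }X,\qquad q\not\equiv0\text{ on }X,\qquad(\sigma+s^*w)(q)=0.\tag{5.5}$$

Let $S$ be a closed disc of radius less than 1, centered on $X$, on which $q>0$. Put $\delta:=\sigma(S)/4>0$.

For $a\in U:=(2,3)\times(0,1)$ let

$$z_a(t)=(a_1+t^2,\ a_2+t^3).$$

The curve $Z_a=z_a(\mathbb R)$ has a cusp at $a$ and is the zero set of $f_a=(x_2-a_2)^2-(x_1-a_1)^3$. It is disjoint from $S$, and $h>0$ on it. The numbers $2i+3j$ with $i+j\le e$ are $0,2,3,\dots,3e$. Hence

$$W:=\{p\circ z_a:\ p\in\mathbb R[x]_e\}=\{P\in\mathbb R[t]_{2m+2}:\ P'(0)=0\},$$

a space of dimension $2m+2$. For $s>0$, define $\gamma(a,s):=L_{a,s}(v)$, where

$$L_{a,s}(p):=\tfrac12(\sigma+sw)(p)+b\sum_{i=0}^mp(z_a(i)).\tag{5.6}$$

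Note that $L_{a,s}(1)=1$.

**LEMMA 5.3.** *The set $\Phi(\gamma(a,s^*))$ is nonempty, and each of its elements has $\mu(S)=0$. If $s>s^*$, then $\Phi(\gamma(a,s))=\emptyset$.*

PROOF. Nonemptiness follows from $\sigma+s^*w\in\mathcal C$. Now let $\mu\in\Phi(\gamma(a,s))$. The polynomial $(hf_a)^2$ has degree $d$ and is annihilated by $L_{a,s}$. So $\mu$ is concentrated on the disjoint union $X\cup Z_a$.

For $p\in\mathbb R[x]_e$, the moment conditions applied to $hp$ give

$$\int_{Z_a}hp\,d\mu=b\sum_{i=0}^m(hp)(z_a(i)).$$

First choose $p\circ z_a=\prod_{i=0}^m(t-i)^2\in W$. This shows that $\mu|_{Z_a}$ is carried by the points $z_a(0),\dots,z_a(m)$. Then choose $p\circ z_a=\prod_{0\le j\le m,\,j\ne i}(t^2-j^2)\in W$. This shows that $z_a(i)$ has mass $b$.

Consequently $2\mu|_X$ represents $\sigma+sw$, which is impossible for $s>s^*$. For $s=s^*$, (5.5) gives $\int_Xq\,d\mu=0$, and therefore $\mu(S)=0$. $\square$

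The next lemma gives another representation of the same vector, with positive mass on $S$. The term $sw/2$ is supplied by a distant atom, and the resulting error is corrected by a small derivative term at the cusp. We write $\partial_1$ for $\partial/\partial x_1$.

**LEMMA 5.4.** *Fix $a\in U$, $s>0$ and $\beta\in(0,1]$. For each sufficiently small $\eta>0$ there are a positive measure $\mu_\eta$ on $\{\|x\|^2\le2\eta^{-3/k}\}$ and a functional*

$$\mathcal L_\eta(F)=b_0F(a)+\varepsilon\,\partial_1F(a)+\eta\int_{-\beta}^\beta F(z_a(t))\,dt$$

*with the following properties.*

(a) *$\gamma(a,s)=\int v\,d\mu_\eta+\mathcal L_\eta(v)$.*

(b) *As $\eta\to0$, we have $b_0\to b$, $\varepsilon=O(\eta)$ and $\mu_\eta(S)\to2\delta$.*

(c) *Let $F$ and $\theta$ be $C^1$ near the arc $z_a([-\beta,\beta])$, with $1/2\le\theta\le1$ on the arc and $|\partial_1\theta(a)|\le1$. Then*

$$\mathcal L_\eta(\theta F^2)\ge\frac\eta2\int_{-\beta}^\beta F(z_a(t))^2dt-C\eta^2\big(\partial_1F(a)\big)^2,\tag{5.7}$$

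*where $C$ does not depend on $\eta$, $F$ or $\theta$.*

PROOF. For any function $F$ that is $C^1$ near $a$,

$$F(z_a(t))=F(a)+t^2\,\partial_1F(a)+o(t^2).\tag{5.8}$$

Let $H=h\circ z_a$, a positive polynomial of degree $4k$, and put $T=\eta^{-1/(2k)}$. We seek $2m+2$ numbers $b_0,\dots,b_m,t_1,\dots,t_m,\varepsilon$ such that, for all $G$ in the $(2m+2)$-dimensional space $HW$,

$$b_0G(0)+\frac\varepsilon2G''(0)+\sum_{i=1}^mb_iG(t_i)=b\sum_{i=0}^mG(i)-\eta\int_{-\beta}^\beta G\,dt-\frac s2\,T^{-3d}G(T).\tag{5.9}$$

The left side is a smooth map from $\mathbb R^{2m+2}$ to the dual of $HW$. At the point $b_i=b$, $t_i=i$, $\varepsilon=0$, it equals the first term on the right.

Its derivative at that point is invertible. Indeed, suppose that all the partial derivatives annihilate $G=HP$. Then $G(i)=G'(i)=0$ for $1\le i\le m$, and $G(0)=G''(0)=0$. Also $G'(0)=0$ by (5.8). So $P$ has $2m+3$ zeros counted with multiplicity, and $P=0$.

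Elements of $HW$ have degree at most $4k+3e=3d-2k$. Hence the last two terms of (5.9) are functionals of norm $O(\eta)$. By the inverse function theorem, (5.9) has a solution in which $b_i-b$, $t_i-i$ and $\varepsilon$ are all $O(\eta)$. This defines $\mathcal L_\eta$.

Let $\omega$ be the positive measure with mass $b_i$ at $z_a(t_i)$, for $1\le i\le m$, and mass $\frac s2T^{-3d}$ at $z_a(T)$. On $\mathbb R[x]_d$ put

$$\ell:=L_{a,s}-\tfrac12\sigma-\omega-\mathcal L_\eta .$$

By (5.8) and (5.9), $\ell$ vanishes on $h\,\mathbb R[x]_e$, so $\ell\in E$. For $p\in\mathbb R[x]_d$ we have $T^{-3d}p(z_a(T))\to w(p)$ as $T\to\infty$. Comparison with (5.6) then shows that $\ell\to0$ as $\eta\to0$. By (5.4), the measure

$$\mu_\eta:=\omega+\big(\tfrac12+\varphi_\ell\big)\sigma$$

is positive for small $\eta$ and satisfies (a). Since $\omega(S)=0$, we get $\mu_\eta(S)\to\sigma(S)/2=2\delta$, which completes (b). The support condition holds because $\|z_a(T)\|^2\sim T^6=\eta^{-3/k}$, while the rest of the support stays bounded.

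For (c), expand

$$\mathcal L_\eta(\theta F^2)=\big(b_0\theta(a)+\varepsilon\partial_1\theta(a)\big)F(a)^2+2\varepsilon\theta(a)F(a)\partial_1F(a)+\eta\int_{-\beta}^\beta(\theta F^2)(z_a(t))\,dt .$$

For small $\eta$, the coefficient of $F(a)^2$ is at least $b_0/2-|\varepsilon|\ge b/4$. The first two terms then add up to at least $-(4\varepsilon^2/b)(\partial_1F(a))^2$. As $\varepsilon=O(\eta)$, this gives (5.7). $\square$

For $n>2$, identify $\mathbb R^2$ with a coordinate plane, and let $S$ be the ball of $\mathbb R^n$ with the same center and radius. Let all the functionals act by restriction to the plane. The conditions $\int x_j^2d\mu=0$ for $j\ge3$ confine every $\mu\in\Phi(\gamma(a,s))$ to that plane. Lemmas 5.3 and 5.4, and the two proofs below, then apply unchanged.

**PROOF OF THEOREM 3.4.** Under (i), for any data we have $A(r)\ge A_0$ and $r\ge A(r)^N$ for all large $r$. So Theorem 3.1 gives (ii), which contains (iii). Corollary 3.2 gives (iii) for $\mathbb Q_r^L$. It remains to show that if (i) fails, then (iii) fails for both programs.

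Suppose first that $A(r)\le R$ for infinitely many $r$. Let $S$ be the unit ball, and let $\gamma$ consist of the moments up to order 2 of the Dirac measure at a point $x^0$ with $\|x^0\|^2>R$. A feasible solution of either program would satisfy $L_{y^i}(\|x\|^2)\le Ry^i_0$ for $i=0,1$. Adding these inequalities gives $\|x^0\|^2\le R$. So the programs are infeasible for these $r$, although $\mathbb P$ is solvable.

Suppose next that $\limsup\log A(r)/\log r>0$. Choose $k\ge2$ such that $A(r)\ge2r^{21/k}$ for infinitely many $r$, and consider only those $r$. Take the ball $S$ constructed above and $\gamma=\gamma(a,s^*)$, for any $a\in U$. By Lemma 5.3, $\rho=0$ and $\mathbb P$ is solvable. Apply Lemma 5.4 with $\beta=1$ and $\eta=r^{-7}$. Then $\mu_\eta$ is supported in $\{\|x\|^2\le A(r)\}$.

By their differential equation, the Legendre polynomials satisfy $|P_j''(0)|=j(j+1)|P_j(0)|\le j(j+1)$. Expansion in the orthonormal basis $\sqrt{j+1/2}\,P_j$ and the Cauchy–Schwarz inequality give

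$$P''(0)^2\le(3r+1)^6\int_{-1}^1P^2dt\qquad\text{for }P\in\mathbb R[t]_{3r}.$$

Apply this to $P=F\circ z_a$ with $F\in\mathbb R[x]_r$, for which $P''(0)=2\partial_1F(a)$. Since $\eta(3r+1)^6\to0$, the right side of (5.7) is nonnegative for all such $F$ once $r$ is large. For large $r$, both $\theta=1$ and $\theta=1-\|x\|^2/A(r)$ are admissible in (5.7). Hence $\mathcal L_\eta\ge0$ on $\Sigma_{0,r}(A(r))$.

It follows that

$$y^1_\alpha=\int_Sx^\alpha d\mu_\eta,\qquad y^0_\alpha=\int_{S^c}x^\alpha d\mu_\eta+\mathcal L_\eta(x^\alpha)\qquad(|\alpha|\le2r)$$

is feasible for $\mathbb Q_r(A(r))$, and therefore for $\mathbb Q_r^L(A(r))$. Its value $\mu_\eta(S)$ tends to $2\delta>0=\rho$. So (iii) fails. For $A(r)=r$ one may take $k=22$, which gives $d=94$. $\square$

**PROOF OF THEOREM 3.6.** Use the construction with $k=2$, so that $d=14$. We show that for each psd bound $\hat\rho$ there is a Lebesgue null set $U_0\subset U$ such that

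$$\hat\rho(\gamma(a,s))\ge\delta\qquad\text{for all }a\in U\setminus U_0,\ s>0.\tag{5.10}$$

Given a sequence of psd bounds, choose $a$ outside the union of their null sets. By Lemma 5.3, $s=s^*$ then gives (a), and any $s>s^*$ gives (b).

Let $\hat\rho$ be as in (3.3). For $x\in U$, the vector $v(x)$ is the moment vector of a Dirac measure, so $\hat\rho(v(x))\ge0$. Every semialgebraic family of nonempty sets has a semialgebraic selection ([19], Chapter 6). Hence there are semialgebraic maps $\tau$ and $u$ on $U$ with

$$\tau(x)>-\delta,\qquad Y(x):=\mathcal M(v(x),\tau(x),u(x))\succeq0 .$$

The positive semidefinite square root $B(x)=Y(x)^{1/2}$ is also semialgebraic. A semialgebraic map on $U$ is $C^1$ outside a relatively closed semialgebraic set of dimension at most one ([19], Chapter 7). Let $U_0$ be such a set for $(\tau,u,B)$.

Fix $a\in U\setminus U_0$ and $s>0$. Choose $\beta\in(0,1]$ so small that the arc $z_a([-\beta,\beta])$ lies in $U\setminus U_0$, and apply Lemma 5.4.

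Let $\mathcal F$ be the finite-dimensional space spanned by the entries of $B$. If $F\in\mathcal F$ vanishes on the arc, then $\partial_1F(a)=0$ by (5.8). A linear functional on a finite-dimensional space that vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm. So there is a constant $C'$ with

$$\big(\partial_1F(a)\big)^2\le C'\int_{-\beta}^\beta F(z_a(t))^2dt\qquad(F\in\mathcal F).$$

By (5.7) with $\theta=1$, for small $\eta$ we have $\mathcal L_\eta(F^2)\ge0$ for all $F\in\mathcal F$. For any vector $\zeta$, the function $\langle\zeta,Y(x)\zeta\rangle=\|B(x)\zeta\|^2$ is a sum of squares of elements of $\mathcal F$. Applying $\mathcal L_\eta$ entrywise, we conclude that $\mathcal L_\eta(Y)\succeq0$.

Put $\kappa=\mathcal L_\eta(1)$, which lies in $(0,1)$ for small $\eta$. Since $\mathcal M$ is affine,

$$\mathcal M\Big(\frac{\mathcal L_\eta(v)}\kappa,\frac{\mathcal L_\eta(\tau)}\kappa,\frac{\mathcal L_\eta(u)}\kappa\Big)=\frac{\mathcal L_\eta(Y)}\kappa\succeq0 .$$

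Thus $\gamma':=\mathcal L_\eta(v)/\kappa$ satisfies $\hat\rho(\gamma')\ge\mathcal L_\eta(\tau)/\kappa$.

By Lemma 5.4(a), $\mu_\eta/(1-\kappa)$ is a probability measure. Its moment vector $\gamma''$ satisfies $\hat\rho(\gamma'')\ge\mu_\eta(S)/(1-\kappa)$, because $\hat\rho\ge\rho$. Moreover $\gamma(a,s)=\kappa\gamma'+(1-\kappa)\gamma''$. The feasible set in (3.3) is jointly convex in $(\gamma,\tau,u)$, so

$$\hat\rho(\gamma(a,s))\ge\mathcal L_\eta(\tau)+\mu_\eta(S).$$

As $\eta\to0$, the right side tends to $b\,\tau(a)+2\delta\ge\delta$. This proves (5.10). $\square$
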